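# Polynomial fluctuation bounds for the general iterative method in $L^q$ spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $X$ be a real $L^q$ space, $1<q<\infty$, $q\ne2$, and let $p=\max\{q,q/(q-1)\}$. Let $T$ be a nonexpansive self-mapping of the whole of $X$ with a fixed point. We show that the implicit Marino–Xu method has at most $C\varepsilon^{-r}$ fluctuations of size $\varepsilon$, where, for normalized data, $C$ and $r$ depend neither on $T$ nor on the measure space. The same holds for the explicit method with steps $\alpha_0(n+1)^{-a}$, where $0<a\le1$ and $\alpha_0$ is small enough. The proof rests on the inequality
$$\sum_k\|Q_{k+1}u-Q_ku\|^p\le 2^{p-2}\|u-z\|^p$$
for sunny nonexpansive retractions $Q_k$ of $X$ onto decreasing sets containing $z$. The exponent $p$ in this inequality is best possible, and for $q>2$ the sequence $Q_ku$ also converges almost everywhere. In general uniformly smooth spaces no polynomial bound exists.

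*Keywords:* Nonexpansive mapping; Viscosity approximation; Sunny nonexpansive retraction; Variation inequality; Fluctuation; Metastability

## 1. Introduction

A standard way to select one fixed point of a nonexpansive mapping $T$ is to perturb $T$ and let the perturbation vanish. Let $f$ be a contraction with coefficient $\alpha$, let $A$ be a strongly positive bounded linear operator with coefficient $\bar\gamma$, and let $\gamma>0$ satisfy $\gamma\alpha<\bar\gamma$. Marino and Xu [17] proved that in a Hilbert space the curve
$$x_t=t\gamma f(x_t)+(I-tA)Tx_t \tag{1}$$
and, for suitable steps, the sequence
$$x_{n+1}=(I-\alpha_nA)Tx_n+\alpha_n\gamma f(x_n) \tag{2}$$
converge strongly to the solution of a variational inequality on $\operatorname{Fix}(T)$. The case $A=I$, $\gamma=1$ is Moudafi's viscosity method [18], and a constant $f$ then gives the methods of Browder and Halpern. Convergence in uniformly smooth Banach spaces goes back to Reich [19], Shioji and Takahashi [20] and Xu [22].

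Since $T$ can be arbitrarily close to the identity, there is no rate of convergence that is uniform in $T$. One can still ask how often the approximations change appreciably. For a family $y=(y_i)$ indexed by a totally ordered set, let $N_\varepsilon(y)$ be the supremum of the $n$ for which there are indices
$$i_1<j_1\le i_2<j_2\le\dots\le i_n<j_n\quad\text{with}\quad\|y_{j_k}-y_{i_k}\|>\varepsilon\ \text{ for all }k .$$
For a bounded family, an estimate $N_\varepsilon\le C\varepsilon^{-r}$ implies finite $r'$-variation for every $r'>r$. For a sequence it also gives a rate of metastability: if $h(n)\ge n$ for all $n$, the sequence has diameter at most $\varepsilon$ on one of the intervals $[h^k(0),h^{k+1}(0)]$, $0\le k\le N_\varepsilon$.

For Browder's curve in Hilbert space one has $N_\varepsilon=O(\varepsilon^{-2})$; see [10]. Rates of metastability for relatives of (2) in Hilbert space are given in [8,13]. Related estimates for nested Galerkin approximations are in [7,9]. For ergodic averages of *linear* nonexpansive operators on $L^q$, polynomial bounds are due to Avigad and Rute [1].

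For nonlinear $T$ on $L^q$, the closest result is the rate of metastability of Kohlenbach and Sipoş [12] for Reich's theorem. It can be carried over to viscosity methods by the work of Kohlenbach and Pinto [11]. These rates hold in more general spaces than ours, but they are defined by nested recursions and give no polynomial bound on $N_\varepsilon$. As far as we know, no such bound has been available for $q\ne2$, even for constant $f$. The Hilbert space argument does not extend, because a sunny nonexpansive retraction is in general not a nearest point projection.

We prove that, for $T$ defined on all of a real $L^q$ space with $q\ne2$, the curve (1) satisfies
$$N_\varepsilon(\{x_t\})\le C\,(D/\varepsilon)^{37p^2/(1-\kappa)} . \tag{3}$$
Here $\kappa<1$ is a contraction coefficient determined by $A,\gamma,\alpha$, and $D$ measures the size of the data (Theorem 4.2). Theorem 4.3 gives a polynomial bound for (2) with power steps. The exponents in these two theorems are not claimed to be optimal. Proposition 4.5 shows that no exponent below $p$ is possible in (3), and that uniform smoothness alone gives no polynomial bound.

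The proof has two parts. In Section 2 we show that every pointwise mean of almost fixed points is close to an almost fixed point, with explicit estimates. This reduces (3) to a question about nested retractions. In Section 3 we lift those retractions to a larger measure space, where they are controlled by metric projections in $L^2$. This yields the inequality stated in the abstract (Theorem 3.4).

Several ideas are borrowed. The qualitative rigidity of contractive sets is studied in [3,6], and interpolation by a majority operation is due to Baker and Pixley [2]. The larger measure space is modeled on Maharam's extension [16], and our truncation arguments follow the theory of completely accretive operators [4]. The passage from constant anchors to contractions builds on [21,11].

## 2. Preliminaries

Throughout, $X=L^q(\Omega)$ is a real Lebesgue space over a $\sigma$-finite measure $d\omega$, with $1<q<\infty$, $q\ne2$, and $p=\max\{q,q/(q-1)\}$. We write $Jx=|x|^{q-2}x$, both for numbers and for functions. Unless otherwise stated, $C$ and $c$ are positive constants depending only on $q$.

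We use the following standard inequalities, the last two for $\|x\|,\|y\|\le M$:
$$\|x+y\|^q\le\|x\|^q+q\langle y,J(x+y)\rangle, \tag{4}$$
$$\|Jx-Jy\|_{X^*}\le C_M\|x-y\|^{q/p}, \tag{5}$$
$$\|y\|^q-\|x\|^q-q\langle y-x,Jx\rangle\ge cM^{q-p}\|y-x\|^p. \tag{6}$$
Note that $q/p=\min\{1,q-1\}$ and $p\ge\max\{2,q\}$.

**Lemma 2.1.** [5,19] *In a uniformly smooth space with duality mapping $J$, a mapping $Q$ of the space into a closed convex set $K$ is a sunny nonexpansive retraction onto $K$ if and only if*
$$\langle Qw-w,J(z-Qw)\rangle\ge0\quad\text{for all }w\text{ and all }z\in K. \tag{7}$$
*If $T$ is nonexpansive with a fixed point, such a retraction onto $\operatorname{Fix}(T)$ exists, and the solution of $x=tw+(1-t)Tx$ tends to $Qw$ as $t\to0$.*

A *mean* is a function $\phi:\mathbb R^n\to\mathbb R$ that is nondecreasing in each variable and satisfies
$$\phi(\lambda y+\tau\mathbf 1)=\lambda\phi(y)+\tau\qquad(\lambda,\tau\in\mathbb R).$$
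A mean lies between $\min y$ and $\max y$ and is 1-Lipschitz for the maximum norm. Compositions of means are means. Examples are convex combinations, the median of three numbers, and the *barycenter* $b_\theta(y)$ with probability weights $\theta$, defined by
$$\sum_l\theta_lJ\big(y_l-b_\theta(y)\big)=0 .$$
For equal weights we write $b$. In particular, $b(y_1,y_2)$ is the midpoint.

Means act pointwise on elements of $X$. We denote by $[z_1,\dots,z_n]$ the set of all $\phi(z_1,\dots,z_n)$ with $\phi$ a mean.

**Lemma 2.2.** *There is a sunny nonexpansive retraction of $X$ onto $K=[z_1,\dots,z_n]$.*

**Proof.** The set $K$ is convex. It is compact by the Arzelà–Ascoli theorem and dominated convergence. Fix $w\in X$ and $v_1,\dots,v_k\in K$. The point $x(\theta)=b_\theta(v_1,\dots,v_k)\in K$ depends continuously on $\theta$, and
$$\sum_l\theta_l\langle x(\theta)-w,J(v_l-x(\theta))\rangle=0 .$$
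So for each $\theta$, one of the pairings with $\theta_l>0$ is nonnegative. By the Knaster–Kuratowski–Mazurkiewicz lemma, there is a $\theta$ for which all $k$ pairings are nonnegative. Compactness of $K$ now gives a point $Qw$ satisfying (7). $\square$

We call the coordinate functions *terms of depth* $0$. The equal-weight barycenter of two or three terms of depth at most $d$ is a *term of depth at most* $d+1$. The next lemma fails for $q=2$.

**Lemma 2.3.** *For every mean $\phi$ of $n$ variables and $0<\delta\le1/2$, there is a term $\psi$ of depth at most $Cn\log^2(n/\delta)$ with*
$$|\phi(y)-\psi(y)|\le\delta(\max y-\min y),\qquad y\in\mathbb R^n .$$

**Proof.** We first approximate the median. We have $b(1,0,0)=\tau:=1/(1+2^{1/(q-1)})$. If $q<2$, put $m=b$. If $q>2$, put
$$m(y_1,y_2,y_3)=b\Big(\frac{y_2+y_3}2,\frac{y_1+y_3}2,\frac{y_1+y_2}2\Big).$$
Then $m$ is symmetric, and $\vartheta=m(1,0,0)$ equals $\tau$ or $(1-\tau)/2$, respectively. In both cases $0<\vartheta<1/3$. For small $h>0$, the numbers $\lambda_-=1-h$ and $\lambda_+=1+h(1-\vartheta)/\vartheta$ therefore satisfy
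$$m(\lambda_+,\lambda_-,\lambda_-)=1,\qquad\lambda_+\lambda_-^2>1 .$$

For $\eta\in(0,\infty)^3$ we construct a term $m_\eta$ whose value at the $l$th unit vector is at most $\eta_l$, for $l=1,2,3$. If some $\eta_l\ge1$, take the $l$th coordinate. Otherwise take
$$m_\eta=m(m_{\eta^1},m_{\eta^2},m_{\eta^3}),$$
where $\eta^l$ is obtained by multiplying the $l$th entry of $\eta$ by $\lambda_+$ and the other two by $\lambda_-$. Monotonicity of $m$ gives the required bounds. Each step multiplies $\eta_1\eta_2\eta_3$ by $\lambda_+\lambda_-^2$, so for $\eta=(\delta,\delta,\delta)$ the recursion stops at depth $C\log(1/\delta)$.

For this $\eta$ and $y_1\le y_2\le y_3$,
$$y_2-\delta(y_2-y_1)\le m_\eta(y_1,y_2,y_2)\le m_\eta(y)\le m_\eta(y_2,y_2,y_3)\le y_2+\delta(y_3-y_2).$$
The other orderings are handled in the same way. Thus $m_\eta$ approximates the median with relative error $\delta$.

Next, given $y,y'\in\mathbb R^n$, some convex combination of the coordinates agrees with $\phi$ at both points. Otherwise, separation in the plane gives $\lambda,\lambda',\zeta$ with
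$$\lambda y_l+\lambda'y_l'\le\zeta<\lambda\phi(y)+\lambda'\phi(y')\quad\text{for all }l .$$
Applying $\phi$ to $\lambda y\le\zeta\mathbf1-\lambda'y'$ yields a contradiction.

Now let $S\subset\mathbb R^n$ be finite with $|S|\ge3$, and split it into nearly equal parts $S_1,S_2,S_3$. If $\psi_l=\phi$ on $S\setminus S_l$, then the median of $\psi_1,\psi_2,\psi_3$ equals $\phi$ on $S$. Since $|S\setminus S_l|\le\frac45|S|$, it follows that $\phi$ agrees on $S$ with a mean built from convex combinations by $d_1\le C\log|S|$ layers of medians.

Take for $S$ a $\delta/4$-net of $[0,1]^n$ in the maximum norm, with $3\le|S|\le(5/\delta)^n$. The interpolant is then within $\delta/2$ of $\phi$ on the cube. Round the weights of each convex combination to multiples of $2^{-k}$, where $k=\lceil\log_2(4n/\delta)\rceil$. This gives terms of depth $k$ and costs at most $\delta/4$. Replace each median by a term with relative error $\delta/(4d_1)$. Since means are 1-Lipschitz, this costs at most another $\delta/4$. The resulting term has the stated depth, and the estimate extends from the cube to $\mathbb R^n$ by affine equivariance. $\square$

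We call $\|v-Tv\|$ the *residual* of $v$.

**Lemma 2.4.** *Let $T:X\to X$ be nonexpansive, let $\sigma>0$ and $0<\delta\le1/2$. Suppose that $z_1,\dots,z_n$ have norm at most $1$ and residual at most $\sigma$. Then every element of $[z_1,\dots,z_n]$ is within $\delta$ of a point with residual at most*
$$\sigma\exp\big(Cn^2\log^4(n/\delta)\big).$$
*In particular, $\operatorname{Fix}(T)$ is closed under all means.*

**Proof.** Apply Lemma 2.3 with $\delta/(4n)$. The given element is within $\delta/2$ of the value at $(z_1,\dots,z_n)$ of a term of depth $d\le Cn\log^2(n/\delta)$. Put $h=3^{-d}\delta$ and $\eta=(h/(C_0n))^p$, where $C_0\ge1$ is chosen below.

We claim that for $k\le d$, the value of each term of depth at most $k$ is within $(3^k-1)h/2$ of a point with residual at most $\sigma_k=\sigma\eta^{-k}$. This is clear for $k=0$.

For the inductive step, let $v_l$ be the two or three approximating points supplied at depth $k$, and let $v$ be their barycenter. All of them have norm at most $Cn$. Consider the nonexpansive resolvent
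$$R=(I+\lambda(I-T))^{-1},\qquad\lambda=\eta/\sigma_k .$$
We have $\|Rv_l-v_l\|\le\lambda\sigma_k=\eta$, and hence
$$\sum_l\|Rv-v_l\|^q\le\sum_l(\|v-v_l\|+\eta)^q\le\sum_l\|v-v_l\|^q+Cn^{q-1}\eta .$$
Since $\sum_lJ(v-v_l)=0$, inequality (6) gives $\|Rv-v\|\le C_0n\eta^{1/p}=h$ for a suitable $C_0=C_0(q)$. The residual of $Rv$ is $\|v-Rv\|/\lambda\le\sigma_{k+1}$. Its distance from the value of the term is at most
$$3(3^k-1)h/2+h=(3^{k+1}-1)h/2 .$$
This proves the claim.

The first assertion follows because $d\log(1/\eta)\le Cn^2\log^4(n/\delta)$. For the second, rescale, let $\sigma\to0$, and then let $\delta\to0$. $\square$

## 3. Nested retractions

Equip $\Omega\times(\mathbb R\setminus\{0\})$ with the measure $d\nu=|s|^{-q-1}\,d\omega\,ds$. For $x\in X$ put
$$\hat x(\omega,s)=s\,x(\omega).$$
If $\varphi\ge0$ is an even Borel function with $\varphi(0)=0$, a change of variable gives
$$\int\varphi(\hat x)\,d\nu=\|x\|^q\int_{\mathbb R}\varphi(s)|s|^{-q-1}ds . \tag{8}$$

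For $\lambda>0$ we set
$$\begin{aligned}e&=\infty,&\chi_\lambda(t)&=\operatorname{sgn}(t)\,(|t|-\lambda)_+&&\text{if }q>2,\\ e&=1,&\chi_\lambda(t)&=\operatorname{sgn}(t)\min\{|t|,\lambda\}&&\text{if }q<2 .\end{aligned}$$
In both cases $\chi_\lambda(t)$ and $t-\chi_\lambda(t)$ are nondecreasing, and $\int s\chi_\lambda(s)|s|^{-q-1}ds<\infty$. The norms $\|\cdot\|_2$ and $\|\cdot\|_e$ refer to $\nu$.

**Lemma 3.1.** *There is $c_q>0$ such that for all $x\in X$ and $\beta>0$,*
$$\min\big\{\|V\|_2^2:\ V\in L^2(\nu),\ \|\hat x-V\|_e\le\beta\big\}=c_q\beta^{2-p}\|x\|^p .$$

**Proof.** Assume $x\ne0$. If $q>2$, the pointwise minimizer is $\chi_\beta(\hat x)$, and (8) gives the formula.

If $q<2$, put $V_\lambda=\chi_\lambda(\hat x)$. By (8),
$$\|\hat x-V_\lambda\|_1=c_1\lambda^{1-q}\|x\|^q,\qquad\|V_\lambda\|_2^2=c_2\lambda^{2-q}\|x\|^q .$$
Choose $\lambda$ so that the first quantity equals $\beta$. The second then has the stated form. For every admissible $V$,
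$$\int V_\lambda(V-V_\lambda)\,d\nu=\int V_\lambda(V-\hat x)\,d\nu+\lambda\beta\ge0 ,$$
so $\|V\|_2\ge\|V_\lambda\|_2$. $\square$

Let $\mathcal A_n$ be the set of functions $\Psi:\mathbb R^n\to\mathbb R$ that are nondecreasing in each variable and satisfy $\Psi(0)=0$ and $\Psi(y+\tau\mathbf1)=\Psi(y)+\tau$. They are 1-Lipschitz for the maximum norm but, unlike means, need not be homogeneous. Integration in $s$ restores homogeneity, and this is the purpose of the lifting.

**Lemma 3.2.** *Let $Q$ be a sunny nonexpansive retraction of $X$ onto $K$. Let $x=Qw$, $z_1,\dots,z_n\in K$, $\Psi\in\mathcal A_n$ and $\lambda>0$, and put*
$$Y=\chi_\lambda\big(\Psi(\hat z_1,\dots,\hat z_n)-\hat x\big).$$
*Then $Y\in L^2(\nu)$, $\hat vY\in L^1(\nu)$ for all $v\in X$, and $\int(\hat x-\hat w)Y\,d\nu\ge0$.*

**Proof.** With $R=|v|+\max_l|z_l-x|\in X$, both $Y^2$ and $|\hat vY|$ are bounded by $\hat R\chi_\lambda(\hat R)$. This function is integrable by (8). By Fubini's theorem,
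$$\int(\hat x-\hat w)Y\,d\nu=\big\langle x-w,\Phi(z_1-x,\dots,z_n-x)\big\rangle,$$
where
$$\Phi(y)=\int_{\mathbb R}s\,\chi_\lambda(\Psi(sy))\,|s|^{-q-1}ds .$$
The function $\Phi$ is continuous. It is nondecreasing in each variable, because the integrand is so for either sign of $s$. A change of variable shows that $\Phi(\tau y)=J(\tau)\Phi(y)$ for all real $\tau$.

For $\eta>0$, the equation
$$J(\xi-y_0)=\eta\,\Phi(y_1-\xi,\dots,y_n-\xi)$$
has a unique solution $\xi$. By the properties of $\Phi$, this solution is a mean of $(y_0,\dots,y_n)$. Let $\xi_\eta$ be its value at $(x,z_1,\dots,z_n)$. Since $K=\operatorname{Fix}(Q)$, Lemma 2.4 gives $\xi_\eta\in K$. Then (7) yields
$$\big\langle x-w,\Phi(z_1-\xi_\eta,\dots,z_n-\xi_\eta)\big\rangle\ge0 .$$
As $\eta\to0$ we have $\xi_\eta\to x$ pointwise, and dominated convergence completes the proof. $\square$

For the rest of this section, $Q_1,Q_2,\dots$ is a finite or infinite sequence of sunny nonexpansive retractions of $X$ onto sets $K_1\supset K_2\supset\cdots$. The next estimate allows the point being retracted to vary on several scales.

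**Proposition 3.3.** *Suppose $0\in\bigcap K_i$. Let $\mathcal P_1,\dots,\mathcal P_m$ be successively finer partitions of $\{1,\dots,n\}$ into intervals, where $\mathcal P_l$ has $n_l$ intervals. Let $w_k=\sum_{l=1}^mv_{l,k}$, where $k\mapsto v_{l,k}$ is constant on each interval of $\mathcal P_l$ and $\|v_{l,k}\|\le h_l$, with $h_l>0$. Then, for $i_1\le j_1\le i_2\le\dots\le i_n\le j_n$,*
$$\sum_{k=1}^n\|Q_{j_k}w_k-Q_{i_k}w_k\|^p\le2^{p-2}B^p,\qquad B=\sum_{l=1}^mh_ln_l^{1/p}.$$

**Proof.** Put $x_{2k-1}=Q_{i_k}w_k$, $x_{2k}=Q_{j_k}w_k$ and $u_{2k-1}=u_{2k}=w_k$. Define
$$\mathcal K_i=\big\{\Psi(\hat x_i,\dots,\hat x_{2n},0):\ \Psi\in\mathcal A_{2n-i+2}\big\}\cap L^2(\nu).$$
These sets decrease, are convex and contain $0$. They are closed, as one sees by passing to an almost everywhere convergent subsequence and applying the Arzelà–Ascoli theorem to the functions $\Psi$. Let $P_i$ be the metric projection of $L^2(\nu)$ onto $\mathcal K_i$.

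We first prove that
$$\|P_iU-\hat x_i\|_e\le\|U-\hat u_i\|_e,\qquad U\in L^2(\nu). \tag{9}$$
Assume the right side is finite, and put $Z=P_iU$ and $Y=\chi_\lambda(Z-\hat x_i)$. The function $(\xi,\zeta)\mapsto\xi-\chi_\lambda(\xi-\zeta)$ belongs to $\mathcal A_2$, so $Z-Y\in\mathcal K_i$. The characterization of $P_i$ gives $\int(U-Z)Y\,d\nu\ge0$, and Lemma 3.2 gives $\int(\hat x_i-\hat u_i)Y\,d\nu\ge0$. Adding these,
$$\int(Z-\hat x_i)Y\,d\nu\le\int(U-\hat u_i)Y\,d\nu .$$
If $q>2$, the left side is $\|Y\|_2^2+\lambda\|Y\|_1$, so $Y=0$ whenever $\lambda>\|U-\hat u_i\|_\infty$. If $q<2$, the right side is at most $\lambda\|U-\hat u_i\|_1$, and we divide by $\lambda$ and let $\lambda\to0$. In both cases (9) follows.

For an interval $\Lambda=\{k,\dots,k'\}$ put
$$E_\Lambda(U)=\operatorname{dist}(U,\mathcal K_{2k'})^2-\operatorname{dist}(U,\mathcal K_{2k-1})^2 .$$
This quantity is superadditive in $\Lambda$ and vanishes at $U=0$. Since the sets are nested and convex,
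$$E_\Lambda(U)\ge\|P_{2k'}U-P_{2k-1}U\|_2^2 . \tag{10}$$
The gradient of $E_\Lambda$ is $2(P_{2k-1}U-P_{2k'}U)$. By (10), $\sqrt{E_\Lambda}$ is therefore 1-Lipschitz.

Put $\beta_l=h_ln_l^{1/p}$. By Lemma 3.1 we can choose $V_{l,k}$, constant in $k$ on the intervals of $\mathcal P_l$, such that
$$\|\hat v_{l,k}-V_{l,k}\|_e\le\beta_l,\qquad n_l\|V_{l,k}\|_2^2\le c_q\beta_l^2 .$$
For $\Lambda\in\mathcal P_l$, let $U^l_\Lambda$ be the common value of $V_{1,k}+\dots+V_{l,k}$ for $k\in\Lambda$. Set $\Sigma_0=0$ and
$$\Sigma_l=\Big(\sum_{\Lambda\in\mathcal P_l}E_\Lambda(U^l_\Lambda)\Big)^{1/2}.$$
The Lipschitz property, Minkowski's inequality and superadditivity give $\Sigma_l\le\Sigma_{l-1}+\sqrt{c_q}\,\beta_l$. With $U_k=\sum_lV_{l,k}$, we conclude from (10) and superadditivity that
$$\sum_k\|P_{2k}U_k-P_{2k-1}U_k\|_2^2\le\Sigma_m^2\le c_qB^2 .$$

On the other hand, $\|U_k-\hat w_k\|_e\le B$. By (9), $P_{2k}U_k-P_{2k-1}U_k$ is within $2B$ of $\hat x_{2k}-\hat x_{2k-1}$ in the norm $\|\cdot\|_e$. Lemma 3.1 gives
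$$\|P_{2k}U_k-P_{2k-1}U_k\|_2^2\ge c_q(2B)^{2-p}\|x_{2k}-x_{2k-1}\|^p .$$
Summing over $k$ finishes the proof. $\square$

We come to the first main result. Part (ii) is a nonlinear counterpart of Lépingle's martingale inequality [15].

**Theorem 3.4.** *Let $u\in X$ and $z\in\bigcap K_k$.*

(i) *We have*
$$\sum_k\|Q_{k+1}u-Q_ku\|^p\le2^{p-2}\|u-z\|^p .$$

(ii) *If $q>2$, then*
$$\int_\Omega\ \sup_{n,\ k_0<\dots<k_n}\ \sum_{i=1}^n|Q_{k_i}u-Q_{k_{i-1}}u|^q\,d\omega\le C\|u-z\|^q .$$
*In particular, $Q_ku$ converges almost everywhere.*

**Proof.** After a translation, $z=0$. Part (i) is Proposition 3.3 with $m=1$, $n_1=1$ and $w_k=u$.

For (ii), monotone convergence allows us to consider only $x_k=Q_ku$, $1\le k\le N$. We run the play operator of hysteresis theory [14] backwards:
$$Z_{N+1}=0,\qquad Y_k=\chi_1(Z_{k+1}-\hat x_k),\qquad Z_k=Z_{k+1}-Y_k .$$
Then $|Z_k-\hat x_k|\le1$ and $(Z_k-\hat x_k)Y_k=|Y_k|$. By induction, $Z_{k+1}=\Psi(\hat x_{k+1},\dots,\hat x_N,0)$ for some $\Psi\in\mathcal A_{N-k+1}$, so Lemma 3.2 applies to $Y_k$. Since $Z_kY_k\le\frac12(Z_{k+1}^2-Z_k^2)$, we obtain
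$$\int\sum_k|Y_k|\,d\nu\le\int\sum_k(Z_k-\hat u)Y_k\,d\nu\le\int\Big(\hat uZ_1-\tfrac12Z_1^2\Big)d\nu .$$
The last integrand is at most $\frac12|Z_1|+\frac12(|\hat u|-\frac12)_+^2$, and $|Z_1|\le\sum_k|Y_k|$. Hence (8) gives
$$\int\sum_k|Y_k|\,d\nu\le C\|u\|^q .$$

Let $n(\omega,\lambda)$ be the number $N_\lambda$ for the scalar sequence $(x_k(\omega))$. A fluctuation larger than $3/|s|$ forces $Z_k(\omega,s)$ to move by more than $1$. Thus $n(\omega,3/|s|)\le\sum_k|Y_k(\omega,s)|$, and
$$\int_\Omega\int_0^\infty q\lambda^{q-1}n(\omega,\lambda)\,d\lambda\,d\omega\le C\|u\|^q .$$
The inner integral dominates the supremum in (ii). $\square$

We next replace the point $u$ by a contraction.

**Proposition 3.5.** *Suppose $0\in\bigcap K_i$. Let $g:X\to X$ be a contraction with coefficient $\kappa<1$ that maps the unit ball into itself, and let $y_i$ be the fixed point of $Q_ig$. Then*
$$N_\varepsilon(y)\le C(q,\kappa)\,\varepsilon^{-12p/(1-\kappa)},\qquad\varepsilon>0 .$$

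**Proof.** We first show that if $\|w_i\|\le M$ for all $i$ and $N_\varepsilon(w)\le(M/\varepsilon)^{2p}$ for all $\varepsilon$, then
$$N_\varepsilon\big((Q_iw_i)_i\big)\le(70M/\varepsilon)^{2p}\quad\text{for all }\varepsilon . \tag{11}$$
Take a finite family of $\varepsilon$-fluctuations $(i,j)$ of $(Q_iw_i)$. At most $(2M/\varepsilon)^{2p}$ of them satisfy $\|w_j-w_i\|>\varepsilon/2$. List the others as $(i_k,j_k)$, $1\le k\le n$, and put $u_k=w_{i_k}$. By nonexpansiveness, $\|Q_{j_k}u_k-Q_{i_k}u_k\|>\varepsilon/2$.

Let $\mathcal P_0$ be the trivial partition of $\{1,\dots,n\}$. To obtain $\mathcal P_l$, scan each interval of $\mathcal P_{l-1}$ from the left. Begin a new interval whenever $u_k$ is farther than $2^{-l}M$ from the first term of the current one. The new cuts yield disjoint fluctuations of $w$, so $n_l\le n_{l-1}+2^{2pl}$. Hence $n_l\le\min\{n,2^{2pl+1}\}$.

Put $u^0_k=0$. For $l\ge1$, let $u_k^l$ be the first term of the interval of $\mathcal P_l$ containing $k$. Then $\|u_k^l-u_k^{l-1}\|\le3\cdot2^{-l}M$, and $u^l_k=u_k$ for large $l$. Proposition 3.3 applies with
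$$B\le3\sqrt2\,M\sum_{l\ge1}\min\{2^{-l}n^{1/p},2^l\}\le17Mn^{1/(2p)} .$$
It gives $n^{1/p}\varepsilon/2\le2B$, and so $n\le(68M/\varepsilon)^{2p}$. This proves (11).

Now put $y_i^0=0$ and $y_i^{m+1}=Q_ig(y_i^m)$. These points and the $y_i$ lie in the unit ball, and $\|y_i^m-y_i\|\le\kappa^m$. By (11) and induction, $N_\varepsilon(y^m)\le(70^m/\varepsilon)^{2p}$.

We may assume $\varepsilon\le2$. For $m=\lceil(1-\kappa)^{-1}\log(4/\varepsilon)\rceil$ we have $\kappa^m\le\varepsilon/4$, and therefore
$$N_\varepsilon(y)\le N_{\varepsilon/2}(y^m)\le(2\cdot70^m/\varepsilon)^{2p}.$$
Since $\log70<5$, the assertion follows. $\square$

## 4. Fluctuations of the general iterative method

Let $T:X\to X$ be nonexpansive with $\operatorname{Fix}(T)\ne\emptyset$, and let $f:X\to X$ be a contraction with coefficient $\alpha$. Let $A$ be a bounded linear operator with
$$\langle Ax,Jx\rangle\ge\bar\gamma\|x\|^q,\qquad x\in X,$$
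and let $\gamma>0$ satisfy $\gamma\alpha<\bar\gamma$.

By (4) and (5), $\|I-\rho A\|\le1-\rho\bar\gamma+o(\rho)$ as $\rho\to0^+$. We may therefore fix $\rho>0$ with
$$\kappa:=\|I-\rho A\|+\rho\gamma\alpha<1 .$$
For $A=I$ and $\gamma=1$ one can take $\rho=1$, and then $\kappa=\alpha$. Put $\mu=1-\kappa$. From now on, constants may also depend on $\kappa$.

The mapping $g=(I-\rho A)T+\rho\gamma f$ is a contraction with coefficient $\kappa$. Write
$$F=I-g,\qquad G=T-g,\qquad S_\sigma=(1-\sigma)T+\sigma g=T-\sigma G\quad(0<\sigma\le1).$$
Then $S_\sigma$ is a contraction with coefficient $1-\mu\sigma$. Let $z_\sigma$ be its fixed point. In this notation (1) and (2) read
$$x_t=z_{t/\rho}\quad(0<t\le\rho),\qquad x_{n+1}=S_{\alpha_n/\rho}\,x_n .$$

Fix $z\in\operatorname{Fix}(T)$ and $D>0$ with
$$D\ge\frac{\rho\,\|(A-\gamma f)z\|}{1-\kappa}=\frac{\|g(z)-z\|}{\mu}.$$
In Proposition 4.1 and in the proofs of Theorems 4.2 and 4.3, we conjugate $T$ and $g$ by a translation and a dilation so that $z=0$ and $D=1$. Both mappings then preserve the unit ball.

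**Proposition 4.1.** *For $\sigma,\tau\in(0,1]$ and $v\in X$:*

(i) $\|z_\sigma\|\le1$ *and* $\|z_\sigma-Tz_\sigma\|\le2\sigma$;

(ii) $\|z_\sigma-z_\tau\|\le(2/\mu)\,|\log(\sigma/\tau)|$;

(iii) $\langle Fz_\sigma,J(z_\sigma-v)\rangle\le\sigma^{-1}\|v-Tv\|\,\|z_\sigma-v\|^{q-1}$.

**Proof.** The unit ball is invariant under $S_\sigma$, and $Tz_\sigma-z_\sigma=\sigma Gz_\sigma$. This gives (i). For $\tau\le\sigma$, the identity
$$z_\tau-z_\sigma=S_\sigma z_\tau-S_\sigma z_\sigma+(\sigma-\tau)Gz_\tau$$
gives $\mu\sigma\|z_\tau-z_\sigma\|\le2(\sigma-\tau)$, and (ii) follows. Finally, $Fz_\sigma=\frac{1-\sigma}\sigma(Tz_\sigma-z_\sigma)$, and nonexpansiveness gives
$$\langle Tz_\sigma-z_\sigma,J(z_\sigma-v)\rangle\le\langle Tv-v,J(z_\sigma-v)\rangle .$$
This proves (iii). $\square$

**Theorem 4.2.** *For every $\varepsilon>0$, the curve* (1) *satisfies*
$$N_\varepsilon\big(\{x_t\}_{0<t\le\rho}\big)\le C(q,\kappa)\,(D/\varepsilon)^{37p^2/(1-\kappa)} .$$
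*Its limit $\tilde x$ as $t\to0$ is the unique fixed point of $T$ with*
$$\langle(A-\gamma f)\tilde x,J(\tilde x-v)\rangle\le0,\qquad v\in\operatorname{Fix}(T). \tag{12}$$

**Proof.** We may assume $\varepsilon\le2$. Put $\delta=c\varepsilon^p\le1/2$, with a small $c$ to be chosen. Let $N$ be the least integer exceeding the bound of Proposition 3.5 for $\delta$-fluctuations. With $n=2N+1$ and the constant $C$ of Lemma 2.4, set
$$L=Cn^2\log^4(n/\delta)+\log(2/\delta),\qquad h=\lceil2L/(\mu\varepsilon)\rceil+1 .$$
We show that $N_\varepsilon(\{z_\sigma\})<Nh$.

Suppose not. By Proposition 4.1(ii), each fluctuation has length greater than $\mu\varepsilon/2$ in the variable $\log\sigma$. Keeping one fluctuation in every $h$, we find $\tau_k>\tau_k'$, $1\le k\le N$, with
$$\|z_{\tau_k}-z_{\tau'_k}\|>\varepsilon\quad(k\le N),\qquad\tau_{k+1}\le e^{-L}\tau_k'\quad(k<N). \tag{13}$$
Define
$$K_k=[z_{\tau_k},z_{\tau'_k},\dots,z_{\tau_N},z_{\tau'_N},0],\qquad K_{N+1}=\{0\}.$$
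Let $Q_k$ be the retraction onto $K_k$ given by Lemma 2.2, and let $y_k$ be the fixed point of $Q_kg$. By the choice of $N$, there is $k\le N$ with $\|y_{k+1}-y_k\|\le\delta$.

The generators of $K_{k+1}$ have residual at most $2e^{-L}\tau_k'$. Applying Lemma 2.4 to $y_{k+1}$, we obtain a point $v$ with
$$\|v-y_k\|\le2\delta,\qquad\|v-Tv\|\le\delta\tau'_k .$$
Let $x$ be either $z_{\tau_k}$ or $z_{\tau'_k}$. Proposition 4.1(iii) and (5) give
$$\langle Fx,J(x-y_k)\rangle\le C\delta^{q/p}.$$
Since $x\in K_k$, inequality (7) gives $\langle Fy_k,J(x-y_k)\rangle\ge0$. Consequently
$$\mu\|x-y_k\|^q\le\langle Fx-Fy_k,J(x-y_k)\rangle\le Cc^{q/p}\varepsilon^q ,$$
where $C$ does not depend on $c$. For small $c$, both choices of $x$ lie within $\varepsilon/2$ of $y_k$. This contradicts (13).

We have proved that
$$N_\varepsilon(\{z_\sigma\})\le C\varepsilon^{-1}N^3\log^4(n/\delta). \tag{14}$$
As $N\le C\varepsilon^{-12p^2/\mu}$, the right side is at most $C\varepsilon^{-36p^2/\mu-2}$, which gives the stated bound.

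In particular, the curve is Cauchy as $t\to0$. Its limit is a fixed point by Proposition 4.1(i). On $\operatorname{Fix}(T)$ we have $F=\rho(A-\gamma f)$ in the original coordinates, so (12) follows from Proposition 4.1(iii). Uniqueness follows from $\langle Fx-Fy,J(x-y)\rangle\ge\mu\|x-y\|^q$. $\square$

We turn to the explicit method. The comparison with the curve is a quantitative form of the argument in [20].

**Theorem 4.3.** *Let $\alpha_n=\alpha_0(n+1)^{-a}$, where $0<a\le1$ and $0<\alpha_0\le\rho$. Suppose also that $D\ge\|x_0-z\|$. Then the sequence* (2) *converges to $\tilde x$, and for every $\varepsilon>0$,*
$$N_\varepsilon(\{x_n\})\le C\,(D/\varepsilon)^r,\qquad r=\frac{p\,(37p^2+16\rho/\alpha_0)}{1-\kappa},$$
*where $C$ depends only on $q$, $\kappa$, $a$ and $\alpha_0/\rho$.*

**Proof.** Put $\sigma_n=\alpha_n/\rho$ and $\beta=\mu\sigma_0/4$, so that $\mu\sigma_n\ge2\beta/n$ for $n\ge1$. All iterates lie in the unit ball. We first show that
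$$\|x_{n+h}-x_n\|\le\frac4\mu\Big(\frac hn\Big)^\beta,\qquad n,h\ge1 . \tag{15}$$
This is trivial for $n\le h$. Denote the left side by $d_n$. Since $\sigma_n-\sigma_{n+h}\le\sigma_nh/n$, we have
$$d_{n+1}\le(1-\mu\sigma_n)d_n+2\sigma_nh/n .$$
If (15) holds for some $n\ge h$, then
$$d_{n+1}\le\frac4\mu\Big(\frac hn\Big)^\beta\Big(1-\frac{\mu\sigma_n}2\Big)\le\frac4\mu\Big(\frac hn\Big)^\beta\Big(1-\frac\beta n\Big)\le\frac4\mu\Big(\frac h{n+1}\Big)^\beta .$$
This proves (15) by induction.

Next put $\psi_\tau(x)=\langle Gz_\tau,J(x-z_\tau)\rangle$. Since $S_\sigma z_\tau-z_\tau=(\tau-\sigma)Gz_\tau$, inequality (4) gives
$$\|x_{k+1}-z_\tau\|^q\le(1-\mu\sigma_k)\|x_k-z_\tau\|^q+q(\tau-\sigma_k)\psi_\tau(x_{k+1}). \tag{16}$$

Let $0<\delta\le1/2$ and $R=\lceil\max\{\delta^{-1/\beta},2^{1+1/a}\}\rceil$. We claim that
$$m\ge1,\quad n\ge R^3m,\quad\|z_{\sigma_n}-z_{\sigma_m}\|\le\delta\quad\Longrightarrow\quad\|x_n-z_{\sigma_n}\|\le C\delta^{1/p}. \tag{17}$$

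To prove this, let $i\ge R^2m$, and sum (16) with $\tau=\sigma_m$ over $i\le k<i+Rm$. The weights $\sigma_m-\sigma_k$ are at least $\sigma_m/2$, so their sum is at least $\sigma_0R/4$. Hence $\psi_{\sigma_m}(x_{k+1})\ge-C/R\ge-C\delta$ for one of these $k$. By (15), $\|x_{k+1}-x_i\|\le C\delta$. Using (5) and the hypothesis of (17), we get
$$\psi_{\sigma_n}(x_i)\ge-C\delta^{q/p}\qquad\text{for all }i\ge R^2m .$$
Now take $\tau=\sigma_n$ in (16). For $R^2m\le k<n$,
$$\|x_{k+1}-z_{\sigma_n}\|^q\le(1-\mu\sigma_k)\|x_k-z_{\sigma_n}\|^q+C\sigma_k\delta^{q/p}.$$
The product of the factors $1-\mu\sigma_k$ over this range is at most $R^{-2\beta}\le\delta$. Iterating the inequality proves (17).

By (17) and Theorem 4.2, $x_n\to\tilde x$. To count fluctuations, assume $\varepsilon\le2$ and take $\delta=c\varepsilon^p$ with $c$ small. Scanning from the left, divide the positive integers into at most $N_\delta(\{z_\sigma\})+1$ intervals, on each of which $z_{\sigma_n}$ stays within $\delta$ of its value at the left endpoint.

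Consider one such interval, with left endpoint $m$. By (17), the iterates in it with $n\ge R^3m$ have diameter at most $\varepsilon$. The rest of the interval splits into at most $R^4$ intervals of length at most $m/R$. By (15), the iterates have diameter at most $C\delta\le\varepsilon$ on each of these. Therefore
$$N_\varepsilon(\{x_n\})\le(R^4+1)\big(N_\delta(\{z_\sigma\})+1\big)\le C\delta^{-4/\beta-37p^2/\mu},$$
which is the assertion. $\square$

The choice $A=I$, $\gamma=1$, $\rho=1$ covers the viscosity, Browder and Halpern methods.

**Corollary 4.4.** *The curve $x_t=tf(x_t)+(1-t)Tx_t$, $0<t\le1$, and the sequence*
$$x_{n+1}=\frac1{n+1}f(x_n)+\frac n{n+1}Tx_n$$
*have finite $r$-variation for some $r$ depending only on $q$ and $\alpha$. If $f\equiv u$, the curve satisfies*
$$N_\varepsilon\le C(q)\,\big(\|u-z\|/\varepsilon\big)^{3p^2+2}\qquad\text{for every }z\in\operatorname{Fix}(T).$$

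**Proof.** The first assertion follows from Theorems 4.2 and 4.3. For the second, use Theorem 3.4(i) in place of Proposition 3.5 in the proof of Theorem 4.2. Then (14) holds with $N\le C\varepsilon^{-p^2}$. $\square$

We finish with lower bounds. They concern Browder's curve, that is, the case $A=I$, $\gamma=1$ and $f$ constant.

**Proposition 4.5.** (i) *In $\ell^q$ if $q>2$, and in the two-dimensional space $\ell^q$ if $q<2$, there is a nonexpansive mapping with a fixed point whose Browder curve has infinite $r$-variation for every $r<p$. Likewise, the series in Theorem* 3.4(i) *can diverge for every exponent $r<p$.*

(ii) *In some uniformly smooth two-dimensional space there is a nonexpansive mapping with a fixed point whose Browder curve has infinite $r$-variation for every finite $r$.*

**Proof.** Let $q>2$. Choose $u\in\ell^q$ lying in no $\ell^r$ with $r<q$, let $f\equiv u$, and put $(Tx)_k=(1-4^{-k})x_k$. With $\lambda=(1-t)/t$, the $k$th coordinate of $x_t$ is $u_k/(1+4^{-k}\lambda)$. It changes by $\frac3{10}|u_k|$ between $\lambda=4^k$ and $\lambda=4^{k+1}$. This proves the assertion about the curve. For the retractions, let $Q_k$ annihilate the first $k$ coordinates.

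For the remaining cases, take a smooth norm on $\mathbb R^2$ with the following property: for small $\varepsilon>0$ there is $s(\varepsilon)>0$ such that $\langle(1,\pm\varepsilon),Jy\rangle$ has the sign of $y_1\pm s(\varepsilon)y_2$. Let $\varepsilon_k\downarrow0$ be small numbers such that $\eta_k=\varepsilon_ks(\varepsilon_k)<1$ and $\sum\eta_k<\infty$. Put
$$v_k=c_k\big(1,(-1)^k\varepsilon_k\big),\qquad c_1=1,\qquad c_{k+1}=c_k\frac{1+\eta_k}{1-\eta_k}.$$
The sequence $v_k$ converges, and $\|v_{k+1}-v_k\|$ is at least a constant multiple of $\varepsilon_k$. The half-plane
$$H_k=\{y:\langle v_k,J(y-v_k)\rangle\ge0\}=\{y:\ y_1+(-1)^ks(\varepsilon_k)y_2\ge c_k(1+\eta_k)\}$$
contains $v_l$ for all $l\ge k$.

By Lemma 2.1, the retraction $\Pi_k$ onto $H_k$ in the direction $v_k$ is nonexpansive. For $\theta_l>0$ with $\sum\theta_l\le1$, so is
$$T_k=I+\sum_{l\le k}\theta_l(\Pi_l-I).$$
Since all $v_l$ have positive first coordinate, $\operatorname{Fix}(T_k)=H_1\cap\dots\cap H_k$. By (7), the sunny nonexpansive retraction $Q_k$ onto this set sends $0$ to $v_k$.

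Take $f\equiv0$. Once $\theta_1,\dots,\theta_k$ are chosen, use Lemma 2.1 to pick $t_k<t_{k-1}$ at which the curve of $T_k$ is within $2^{-k}$ of $v_k$. Then require the later $\theta_l$ to be so small that replacing $T_k$ by $T=\lim_lT_l$ moves this point of the curve by at most $2^{-k}$. The mapping $T$ fixes $\lim v_k$, and its curve has infinite $r$-variation whenever $\sum\varepsilon_k^r=\infty$.

For the $\ell^q$ norm with $q<2$ we have $s(\varepsilon)=\varepsilon^{1/(q-1)}$, so $\eta_k=\varepsilon_k^p$. A sequence $(\varepsilon_k)\in\ell^p$ lying in no $\ell^r$ with $r<p$ completes the proof of (i).

For (ii), choose a smooth strictly convex norm, symmetric about both axes, whose unit circle near $(0,1)$ is
$$y_2=1-\int_0^{|y_1|}\frac{d\xi}{\log(1/\xi)} .$$
It is uniformly smooth by compactness, and $s(\varepsilon)\le2e^{-1/\varepsilon}$ for small $\varepsilon$. We may thus take $\varepsilon_k=1/(2\log(k+k_0))$ with $k_0$ large, and then $\sum\varepsilon_k^r=\infty$ for every $r$. $\square$

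For Browder's curve, the best fluctuation exponent valid in all real $L^q$ spaces therefore lies between $p$ and $3p^2+2$. We do not know its value. Nor do we know whether a polynomial bound holds when $T$ is defined only on a closed convex subset of $L^q$, since pointwise means may leave such a set.
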